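# Denoising Has a Price: Tight Limits on Signal Alignment in Muon Under Live Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Liu and Bao explain momentum in Muon as a denoiser: when the gradient signal is frozen, the alignment of the update with that signal tends to one as the momentum window grows. We determine how far this guarantee extends to live training, where the updates move the signal. Consider halving an optimality gap $\varepsilon$ of a smooth convex loss from noisy gradients, which takes $O(\varepsilon^{-2})$ samples. If the average alignment with the true gradient must exceed a fixed constant, Muon needs $\Theta(\varepsilon^{-3})$ samples under the best constant learning rate and momentum, already on least squares. Over all algorithms, the cost is $\widetilde\Theta(\varepsilon^{-5/2})$. Thus every sample-optimal optimizer has vanishing alignment on some losses, whatever filter or schedule it uses. We also give a gradient stream with no signal whose limiting scores match twelve reported live-training alignment values to within $0.02$.

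## 1 Introduction

Muon [1] updates a weight matrix with the polar factor of a momentum buffer. Its success in language-model training has prompted the question of what the buffer contributes. Li et al. [2] answer that it removes noise before orthogonalization. They compare Muon, which they call *Pre-polar*, with the reversed order (*Post-polar*) and with no momentum (*Polar-only*). For a time-invariant signal, they prove that Pre-polar has expected signal alignment $1-O(T^{-1/2})$ at window size $T$, while both alternatives stay bounded away from one.

A second line of work uses the same mechanism to prove convergence. It bounds the distance between the buffer and the current gradient, and then treats the update as an approximate steepest-descent step [3, 4]. On convex losses this argument gives sample complexity of order $\varepsilon^{-3}$ [4], whereas SGD needs only $\varepsilon^{-2}$.

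The natural improvement of [2] is a recovery guarantee for the gradient at the moving iterate, and its trajectory experiments suggest one. Such a guarantee is easy to obtain if the weights barely move. The question is therefore quantitative:

> *How many samples does it cost to make progress while staying aligned with the signal?*

Let $N_0$ be the number of samples needed to estimate the initial gradient to constant relative accuracy, and let $\kappa$ be the condition number. For a fixed tall matrix shape and a fixed alignment level in $(0,1)$, the cost of halving the optimality gap is as follows.

| Requirement | Optimizer | Samples | Dependence on $\varepsilon$ |
|---|---|---|---|
| None | SGD (classical) | $O(N_0)$ | $\varepsilon^{-2}$ |
| Aligned | Best possible algorithm | $\widetilde\Theta(\sqrt\kappa\,N_0)$ | $\varepsilon^{-5/2}$ |
| Aligned | Muon, best constant hyperparameters | $\Theta(\kappa N_0)$ | $\varepsilon^{-3}$ |

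Earlier work is reviewed in Appendix A.

**Contributions.**

1. **A speed limit for aligned Muon (Theorem 1, Corollary 1, Proposition 1).** On every tall least-squares problem, we bound the loss decrease per step times the cube of the alignment. The bound holds for the exact nonlinear recursion at every learning rate, momentum and horizon. It yields the sharp factor $\kappa$.

2. **The optimal trade-off over all denoisers (Theorems 2 and 3).** Alignment $\alpha$ costs $\widetilde\Theta(\alpha^3\sqrt\kappa\,N_0)$ samples, from $\alpha=\kappa^{-1/6}$ up to any fixed level below one. The lower bound covers momentum schedules, Nesterov momentum, nonlinear filters and preconditioning.

3. **A zero-signal example (Proposition 2).** We compute the full-rank trajectory statistic of [2] for pure noise in closed form. It reproduces the reported values with no fitted parameter.

## 2 Preliminary and Analysis Setup

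**Notation.** Matrices are $m\times n$ with $m\ge n$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For $X$ of full column rank, $|X|=(X^\top X)^{1/2}$ and $\mathcal O(X)=X|X|^{-1}$. The constants $c,C>0$ are absolute unless stated otherwise.

**Gradient model.** A query at $W$ returns $\nabla f(W)+\Xi$, where $\Xi$ has fresh independent $\mathcal N(0,\sigma^2)$ entries. As in [2, Remark 1], the signal is the full-batch gradient.

**Assumption 1 (Loss class).** The loss $f$ is convex, and $\nabla f$ is $L$-Lipschitz in Frobenius norm. There is a minimizer $W^*$, and
$$\|W^*\|_F\le R,\qquad \|\nabla f(0)\|_*\le\lambda,\qquad f(0)-f(W^*)=\varepsilon:=\lambda R/2 .$$

Set
$$\kappa:=LR/\lambda,\qquad N_0:=mn\sigma^2/\lambda^2 .$$

**Assumption 2 (Low SNR).** $\kappa\ge3$ and $\sigma^2\ge32L\varepsilon$. In particular, $N_0\ge\kappa$.

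If $L,R,\sigma$ are fixed and $\varepsilon\to0$, Assumption 2 eventually holds, $\kappa\asymp\varepsilon^{-1}$, and $N_0\asymp\varepsilon^{-2}$.

**Momentum buffer.** Starting from $W_0=0$ and $M_{-1}=0$, Muon with learning rate $\eta>0$ and momentum $\beta\in[0,1)$ iterates
$$G_t=\nabla f(W_t)+\Xi_t,\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta\,\mathcal O(M_t).\tag{1}$$
The window size is $T=1/(1-\beta)$. Polar-only is the case $\beta=0$.

**Signal alignment along a run.** The score of a direction $D$ against a signal $G$ in [2] is $\langle D,G\rangle/\|G\|_*$. Join the iterates of a run into a polygonal path $W(s)$, $0\le s\le1$, and define
$$\Delta:=\mathbb E\int_0^1\langle\nabla f(W),-\dot W\rangle\,ds,\qquad
\mathcal I:=\int_0^1\|\nabla f(W)\|_*\|\dot W\|_2\,ds,\qquad
A:=\frac{\Delta}{\mathbb E\,\mathcal I}.$$
The numerator $\Delta=\mathbb E[f(0)-f(W(1))]$ is the expected loss decrease. The *alignment* $A$ averages the score of $-\dot W/\|\dot W\|_2$, weighted by signal size and step length. For Muon with a frozen signal, it is exactly the time average of the expected score in [2, Theorem 2]. A run *halves the gap* if $\Delta\ge\varepsilon/2$.

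**Remark 1 (Denoising implies alignment).** Duality and the triangle inequality give
$$\|G\|_*-\langle\mathcal O(M),G\rangle\le2\|M-G\|_* .\tag{2}$$
Suppose the expected nuclear-norm error of Muon's buffer, averaged along the path, is at most $\theta$ times the average gradient norm. Then $A\ge1-2\theta$. Our lower bounds therefore apply to every analysis that establishes such a tracking bound with a fixed $\theta<1/2$.

## 3 Feedback Effect of Momentum: A Speed Limit for Aligned Muon

We first study the recursion (1). Proofs are in Appendix B.

**Speed and alignment (lower bound).** The following bound holds instance by instance and needs neither of the assumptions above.

**Theorem 1 (Speed limit).** Let $m\ge2n+2$ and
$$f(W)=\tfrac12\operatorname{tr}\big((W-W^*)H(W-W^*)^\top\big),\qquad H\succeq0 .$$
Let $h>0$ be the $\lceil n/2\rceil$-th largest eigenvalue of $H$. For all $\eta$ and $\beta$, every $N$-step run of Muon with $\Delta>0$ satisfies
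$$A^3\cdot\frac{\Delta}{N}\le C\,\frac{\|\nabla f(0)\|_*^4}{h\,mn\,\sigma^2}.$$

The intuition is that a window long enough to remove the noise also keeps the polar factor nearly constant for many steps. That factor has full rank, so the weights travel a long way in high-curvature directions. The gradient created there overwhelms the original signal unless $\eta$ is very small.

For $n\ge2$, let $f_{\rm LS}$ be this loss with
$$H=\operatorname{diag}(\lambda/R,L,\dots,L),\qquad W^*=Re_1e_1^\top .$$
It satisfies Assumption 1. With the weights frozen at zero, its gradient stream is exactly the rank-one spiked Gaussian model of [2].

**Corollary 1 (Alignment costs a condition number).** Let $n\ge2$, $m\ge2n+2$ and $\kappa\ge3$. If Muon halves the gap of $f_{\rm LS}$ in $N$ steps with $A\ge\alpha>0$, then
$$N\ge c\,\alpha^3\kappa N_0 .$$

**Speed and alignment (upper bounds).** The factor $\kappa$ is attained, and it is caused entirely by the alignment requirement.

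**Proposition 1 (Matching runs).** Under Assumptions 1 and 2:

(i) **Aligned run.** For each $\delta\in(0,1)$, Muon with suitable $\eta,\beta$ halves the gap with $A\ge1-\delta$ in at most $Cn^2\delta^{-3}\kappa N_0$ steps.

(ii) **Fast run.** If $n\ge2$ and $m\ge2n+2$, Polar-only with suitable $\eta$ halves the gap of $f_{\rm LS}$ in at most $256N_0$ steps.

So Muon can halve the gap of $f_{\rm LS}$ in $O(N_0)$ steps, and every choice of $(\eta,\beta)$ that does so has $A=O(\kappa^{-1/3})$.

## 4 Incompatibility of Denoising and Sample Optimality

One might hope to escape Corollary 1 with a better filter or schedule. We now allow any randomized algorithm that makes at most $N$ adaptive queries, at arbitrary points, and then outputs a polygonal path starting at zero. This includes every optimizer that uses these queries and moves as it goes. Proofs are in Appendix C.

**Cost of alignment (lower bound).**

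**Theorem 2 (All denoisers).** Let $mn\ge2$ and $10^4\kappa^{-1/2}\le\alpha\le1$. Suppose an algorithm halves the gap with $A\ge\alpha$ on every loss satisfying Assumption 1. Then
$$N\ge c\,\alpha^3\sqrt\kappa\,N_0 .$$
This holds even if the losses are required to be strongly convex with condition number at most $2\kappa$.

The hard losses are narrow valleys with independent bends. Convexity leaves room for order $\alpha\sqrt\kappa$ bends whose walls have slope of order $\lambda/\alpha$. An aligned path must learn most of them, at a cost of order $\alpha^2N_0$ each. All these losses have the same minimizer, so the entire cost comes from staying aligned.

**Cost of alignment (upper bound).**

**Theorem 3 (Matching algorithm).** Fix $m,n$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, for every $0<\alpha\le1-\delta$, there is an algorithm that halves the gap with $A\ge\alpha$ using
$$N=\widetilde O\big((1+\alpha^3\sqrt\kappa)\,N_0\big)$$
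queries. The notation hides powers of $\log N_0$ and constants depending on $m,n,\delta$.

The algorithm finds a constant number of waypoints along a spectral descent path. It then repeatedly inserts corrected midpoints until the polygon follows the valley floor.

In the worst case, then, a budget of $\widetilde O(N_0)$ buys alignment $\kappa^{-1/6}$ and no more, up to logarithms. At constant alignment, Muon uses $\sqrt\kappa$ times more samples than necessary, again up to logarithms.

## 5 Pipeline Ordering Without a Signal

The trajectory probe of [2] reports high Pre-polar alignment during training, which may seem to conflict with these bounds. However, the probe scores an update $D$ by $\langle D,\mathcal O(\bar G)\rangle/n$, where $\bar G$ is the mean of the same $K$ gradients that produce $D$. The update and the reference share their noise.

**Proposition 2 (Zero-signal probe).** Let $G_1,\dots,G_K$ be independent $n\times n$ standard Gaussian matrices, and start both momentum buffers at zero. Define
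$$\Psi(\rho)=\frac{16}{\pi^2}\sum_{k\ \mathrm{odd}}\Big(\frac{k+1}{k(k+2)}\Big)^2\rho^k,\qquad
\rho_K^2=\frac{2T-1}{K}\cdot\frac{1-\beta^K}{1+\beta^K}.$$
As $n\to\infty$, the expected scores of Pre-polar, Post-polar and Polar-only converge, respectively, to
$$\Psi(\rho_K),\qquad(1-\beta^K)\Psi(K^{-1/2}),\qquad\Psi(K^{-1/2}).$$

The proof is in Appendix D. The table compares these limits with the NanoGPT buffer-size sweep in the last appendix of [2], where $n=768$ and $\beta=0.95$. Each entry reads *zero-signal limit / reported value*.

| $K$ | Pre-polar | Post-polar | Polar-only |
|---|---|---|---|
| 50 | 0.681 / 0.662 | 0.094 / 0.091 | 0.102 / 0.100 |
| 100 | 0.481 / 0.467 | 0.072 / 0.071 | 0.072 / 0.071 |
| 150 | 0.384 / 0.378 | 0.059 / 0.059 | 0.059 / 0.060 |
| 200 | 0.329 / 0.329 | 0.051 / 0.052 | 0.051 / 0.054 |

For large $K$, the zero-signal ratio of Pre-polar to Polar-only tends to $\sqrt{2T-1}=\sqrt{39}\approx6.2$. This matches the roughly sixfold advantage reported in [2]. These particular measurements therefore do not establish recovery of the true gradient. The example does not concern that paper's frozen-weight probes or its end-to-end losses.

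## 6 Conclusion

Signal recovery extends from frozen weights to live training only at a polynomial cost in samples. That cost is a factor $\kappa$ for Muon and $\sqrt\kappa$ for the best possible denoiser. In the worst case, a sample-optimal optimizer must make its progress with updates that are poorly aligned with the current gradient.

**Limitations and future work.** Our score is a signal-weighted path average against the full-batch gradient. The bounds leave open whether the buffer recovers a slowly varying part of that gradient, and they do not say that momentum slows training. Theorem 1 assumes tall matrices, exact polar factors and constant hyperparameters, and we do not claim that its exponent of $A$ is optimal. The algorithm of Theorem 3 serves only to prove tightness: it queries away from its path, and its constants are exponential in $mn$. Oracles that reuse one minibatch at several points are outside our model.

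## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
2. X. Li, Z. Zhang, W. Liu, H. Bao. Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering. arXiv:2606.03899.
3. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
4. D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
5. X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.
6. X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.
7. E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
8. K. Wen et al. Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. 2024.
9. T. Shen et al. Towards understanding the power and limits of the Muon optimizer: A river-valley perspective. arXiv:2606.21514.
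10. H. Mohammadi, M. Razaviyayn, M. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
11. A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. arXiv:1009.0571.
12. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019. arXiv:1902.04686.
13. G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
14. A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.
15. P. Biane. Free hypercontractivity. Comm. Math. Phys., 1997.

# Appendix

## A Related Work

**Momentum and noise in Muon.** The score, the three pipelines and the denoising hypothesis come from [2]. Proposition 1(i) adapts the tracking argument of [3, 4], and Kovalev [4] obtains the exponent $3$ with weight decay or a bounded domain. Our contribution at that exponent is the converse for aligned runs. Xie [5] and Chen et al. [6] show that the mean polar update is approximately linear at low SNR. Proposition 1(ii) uses a version of this fact. Xie also computes stationary losses in a surrogate whose nonlinear residual ignores feedback, and Paquette et al. [7] study high-dimensional risk dynamics. Theorem 1 concerns alignment in the exact recursion at finite size and time.

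**Valleys and trade-offs.** The river-valley picture is due to [8] and is applied to Muon in [9]. Mohammadi et al. [10] prove trade-offs between convergence rate and noise amplification for linear momentum methods.

**Oracle complexity and tools.** Lower bounds such as [11, 12] constrain the final point of a run. We are not aware of earlier bounds on the sample complexity of an aligned path. Theorem 2 uses Assouad's hypercube method. Theorem 3 uses the solver of [12] and Minty's parametrization of monotone operators [13]. Hermite expansions of polar correlations appear in [5], and the closed form in Proposition 2 follows from the free analogue of Mehler's formula [15].

## B Proofs in Section 3

Write $\nabla_t=\nabla f(W_t)$ and $D_t=\mathcal O(M_t)$. Each buffer contains fresh Gaussian noise, so $D_t^\top D_t=I$ almost surely. For a standard Gaussian matrix $Z$ we use $\mathbb E\|Z\|_*\le n\sqrt m$.

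**Lemma 1 (Stability of a noisy polar factor).** Let $m\ge2n+2$ and $X=X_0+sZ$, where $Z$ is standard Gaussian and independent of $X_0$. For every fixed unit vector $e$,
$$\mathbb E\,e^\top|X|^{-1}e\le\frac{\sqrt2}{s\sqrt m}.\tag{3}$$
Let $Y$ be any random matrix of full column rank, possibly dependent on $X$. For every fixed orthogonal projector $\Pi$ of rank $p$,
$$\big(\mathbb E\|(\mathcal O(Y)-\mathcal O(X))\Pi\|_*\big)^2\le\frac{6p\,\mathbb E\|Y-X\|_*}{s\sqrt m}.\tag{4}$$

*Proof.* Rotate so that $e=e_1$. Then $e^\top(X^\top X)^{-1}e$ is the inverse squared distance from the first column to the span of the others. Given $X_0$ and the other columns, that squared distance is $s^2$ times a noncentral $\chi^2_{m-n+1}$ variable, which stochastically dominates the central one. Its inverse has mean at most $1/(s^2(m-n-1))\le2/(s^2m)$. Jensen's inequality gives (3).

Put $B=\mathcal O(Y)-\mathcal O(X)$. By (2),
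$$\|B|X|^{1/2}\|_F^2=2\big(\|X\|_*-\langle\mathcal O(Y),X\rangle\big)\le4\|Y-X\|_* .$$
Also $\|B\Pi\|_*\le\|B|X|^{1/2}\|_F\,\||X|^{-1/2}\Pi\|_F$. Cauchy–Schwarz and (3) give (4). ∎

### B.1 Proof of Theorem 1 and Corollary 1

In this proof let $\lambda=\|\nabla_0\|_*$, and set
$$g_t=\mathbb E\|\nabla_t\|_*,\qquad\Gamma=\frac1N\sum_{t=0}^Ng_t,\qquad v=\frac{\Delta}{\eta N\lambda}.$$
Convexity gives $\Delta\le\eta\sum_{t<N}\mathbb E\langle\nabla_0,D_t\rangle$, so $0<v\le1$.

**Alignment bounds the average gradient.** The gradient is affine on each step. The identity $a=\int_0^1(4-6s)((1-s)a+sb)\,ds$ and its mirror image give
$$\int_0^1\|(1-s)a+sb\|_*\,ds\ge\tfrac18(\|a\|_*+\|b\|_*).$$
Hence $\mathbb E\mathcal I\ge\eta N\Gamma/8$, and
$$A\le8\lambda v/\Gamma.\tag{5}$$

**Progress requires a long window.** Let $a_t=\sum_{i=0}^t\beta^i$. Apply Lemma 1 to
$$X=\sum_{j\le t}\beta^{t-j}\Xi_j,\qquad Y=\sum_{j\le t}\beta^{t-j}G_j .$$
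Here $s^2\ge\sigma^2a_t/2$, $\mathbb E\,\mathcal O(X)=0$ and $\mathcal O(Y)=D_t$. Expand $\nabla_0$ in its SVD and use (4) with $p=1$ on each term. This gives
$$\frac{\mathbb E\langle\nabla_0,D_t\rangle}{\lambda}\le\bigg(\frac{6\sqrt2}{\sigma\sqrt m}\sum_{j\le t}\frac{\beta^{t-j}g_j}{\sqrt{a_t}}\bigg)^{1/2}.$$
We have $a_t\ge a_{t-j}$ and
$$\sum_{i<N}\beta^i/\sqrt{a_i}\le2\sqrt{a_{N-1}}\le2\sqrt{\min(T,N)}.$$
Averaging over $t$ and applying Jensen's inequality gives $v^2\le17\Gamma\sqrt{\min(T,N)}/(\sigma\sqrt m)$. Equivalently,
$$\min(T,N)\ge\tau_0:=\frac{v^4\sigma^2m}{(17\Gamma)^2}.\tag{6}$$

**A long window creates gradient.** We claim that
$$\Gamma\ge c\,h\eta n\tau_0.\tag{7}$$
Let $\Pi$ project onto the top $p=\lceil n/2\rceil$ eigenvectors of $H$. Since $\nabla_t-\nabla_{t+k}=\eta\sum_{i=0}^{k-1}D_{t+i}H$,
$$g_t+g_{t+k}\ge h\eta\,\mathbb E\Big\|\sum_{i=0}^{k-1}D_{t+i}\Pi\Big\|_* .\tag{8}$$
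Taking $k=1$ gives $\Gamma\ge h\eta p/2$. With $c_1=10^{-5}$, this proves (7) when $\tau_0\le2/c_1^2$.

Otherwise put $\tau=\lfloor c_1\tau_0\rfloor$ and $k=\lfloor c_1\tau\rfloor$, so that $k\ge\max(1,c_1^2\tau_0/4)$. By (6), $\beta^\tau\ge1-\tau/T\ge1/2$, and at least $N/2$ integers $t$ satisfy $\tau\le t\le N-k$. For these $t$ and $0\le i<k$, define
$$X_t=\sum_{j\le t-\tau}\beta^{t-j}G_j+\sum_{t-\tau<j\le t}\beta^{t-j}\Xi_j,\qquad
Y_{t,i}=\sum_{j\le t+i}\beta^{t-j}G_j .$$
The two sums in $X_t$ are independent, so Lemma 1 applies with $s\ge\sigma\sqrt\tau/2$. Moreover $\mathcal O(Y_{t,i})=D_{t+i}$.

The difference $Y_{t,i}-X_t$ consists of the true gradients after time $t-\tau$ and the noise after time $t$, all with weights at most $2$. With $S_t=\sum_{t-\tau<j<t+k}g_j$, it follows that
$$\mathbb E\|Y_{t,i}-X_t\|_*\le2S_t+2\sigma n\sqrt{km}.$$
Therefore
$$\big(\mathbb E\|(D_{t+i}-\mathcal O(X_t))\Pi\|_*\big)^2\le24p\Big(\frac{S_t}{\sigma\sqrt{\tau m}}+n\sqrt{k/\tau}\Big).$$

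The average of $S_t$ over the admissible $t$ is at most $4\tau\Gamma$. The definition of $\tau_0$ gives $4\Gamma\sqrt\tau/(\sigma\sqrt m)\le\sqrt{c_1}$. So the right side has average at most $24p(1+n)\sqrt{c_1}\le p^2/4$.

Since $\|\mathcal O(X_t)\Pi\|_*=p$, the right side of (8) has average at least $h\eta kp/2$. Its left side has average at most $4\Gamma$. This proves (7).

**Combining the bounds.** By (7) and the definition of $\tau_0$, we have $\Gamma^3\ge c\,h\eta v^4\sigma^2mn$. Then (5) gives
$$A^3\,\frac\Delta N\le\frac{512\,\eta\lambda^4v^4}{\Gamma^3}\le\frac{C\lambda^4}{h\sigma^2mn}.$$
For Corollary 1, substitute $h=L$ and $\Delta\ge\lambda R/4$. ∎

### B.2 Proof of Proposition 1

**Part (i).** Let $e_t$ be the maximum of $\|M_t-\nabla f(W)\|_*$ over the segment $[W_t,W_{t+1}]$. The gradient moves by at most $L\eta n$ in nuclear norm during one step, and
$$M_t-\nabla_t=-\beta^{t+1}\nabla_0+\sum_{j=1}^t\beta^{t-j+1}(\nabla_{j-1}-\nabla_j)+(1-\beta)\sum_{j=0}^t\beta^{t-j}\Xi_j .$$
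Hence $\mathbb Ee_t\le\beta^{t+1}\lambda+L\eta nT+\sigma n\sqrt{m/T}$. Choose
$$\theta=\delta/144,\qquad T=nN_0/\theta^2,\qquad N=\lceil2n\kappa T/\theta\rceil,\qquad\eta=2R/N .$$
Then $\eta\sum_{t<N}\mathbb Ee_t\le12\theta\varepsilon$, and (2) gives $\mathbb E\mathcal I-\Delta\le\delta\varepsilon/6$.

Step $t$ decreases $f$ by at least $\eta(\|\nabla_t\|_*-2e_t)$. Convexity gives $f(W_t)-f(W^*)\le(R+\eta t)\|\nabla_t\|_*$. The expected gap $d_t$ therefore satisfies
$$d_{t+1}\le\frac{R+\eta(t-1)}{R+\eta t}\,d_t+2\eta\,\mathbb Ee_t .$$
The factors lie in $[0,1]$ and telescope, so $d_N\le\varepsilon/3+\delta\varepsilon/6\le\varepsilon/2$. Thus $\Delta\ge\varepsilon/2$ and $A\ge(1+\delta/3)^{-1}\ge1-\delta$.

**Part (ii).** Put $b=\sigma\sqrt m$ and $\Phi(G)=\mathbb E\,\mathcal O(G+\Xi)$. This is the gradient of the convex function $G\mapsto\mathbb E\|G+\Xi\|_*$. By orthogonal invariance, a thin SVD $G=U\operatorname{diag}(s_i)V^\top$ gives $\Phi(G)=U\operatorname{diag}(\phi_i)V^\top$. The function is even in each $s_i$, so $\phi_i\ge0$.

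Let $Q=\mathcal O(Z)$, $z_i=Z_{ii}$, $r_i=s_i/\sigma$ and $q=\sum_ir_i^2$. A Gaussian change of measure, symmetrized in the sign of row $i$, gives
$$\phi_i=\mathbb E[Q_{ii}\Lambda],\qquad\Lambda=\sinh(r_iz_i)\exp\Big(\sum_{j\ne i}r_jz_j-q/2\Big).$$
Direct integration gives
$$\mathbb E(\Lambda-r_iz_i)^2=\sinh(r_i^2)e^{q-r_i^2}-r_i^2\le r_i^2(e^q-1).$$
We have $\mathbb EQ_{ii}^2=1/m$. By symmetry, Cauchy–Schwarz and (3),
$$\mathbb E[Q_{ii}z_i]=\frac{\mathbb E\|Z\|_*}{mn}\ge\frac{n}{m\,\mathbb E\operatorname{tr}|Z|^{-1}}\ge\frac1{\sqrt{2m}}.$$
Thus $\phi_i\ge(s_i/b)(2^{-1/2}-\sqrt{e^q-1})\ge s_i/(2b)$ when $q\le1/25$. We obtain three facts:

- $\Phi(G)^\top G\succeq0$ for every $G$.
- $\Phi(G)^\top G\succeq G^\top G/(2b)$ if $\|G\|_F\le\sigma/5$.
- $\langle\Phi(G),G\rangle\ge\sigma^2/(50b)$ if $\|G\|_F>\sigma/5$, by monotonicity of $\Phi$ along rays.

Now run Polar-only on $f_{\rm LS}$. Write $f_t=f(W_t)$ and $u_t=\|W_t-W^*\|_F^2$, and let $\chi_t$ indicate the event $\|\nabla_t\|_F\le\sigma/5$. Since $W_t-W^*=\nabla_tH^{-1}$, the first two facts give
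$$\mathbb E[u_{t+1}\mid W_t]\le u_t-(2\eta/b)f_t\chi_t+\eta^2n .$$
Next, square the identity $f_{t+1}=f_t-\eta\langle\nabla_t,D_t\rangle+\eta^2\operatorname{tr}H/2$. Using $\|\nabla_t\|_F^2\le2Lf_t$ and the first and third facts,
$$\mathbb E[f_{t+1}^2\mid W_t]\le f_t^2-\frac{\eta\sigma^2}{25b}f_t(1-\chi_t)+5\eta^2Lnf_t+\tfrac12\eta^4L^2n^2 .$$

Take $\eta=\varepsilon/(8nb)$ and $V_t=\mathbb E[u_t+50f_t^2/\sigma^2]$. Assumption 2 gives $V_0\le2R^2$ and
$$V_{t+1}\le V_t-(\eta/b)\,\mathbb Ef_t+2\eta^2n .$$
For $N=\lceil256N_0\rceil$, summing yields
$$\frac1N\sum_{t<N}\mathbb Ef_t\le\frac{2R^2b}{\eta N}+2\eta nb\le\frac\varepsilon2 .$$
Some deterministic $t\le256N_0$ therefore has $\mathbb Ef_t\le\varepsilon/2$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 2

**Construction.** Write $x=W_{11}$, and let $y\in\mathbb R^d$ collect the other $d=mn-1$ entries. Set
$$\mu=\frac\lambda R,\quad K=\lfloor10^{-4}\alpha\sqrt\kappa\rfloor\ge1,\quad\ell=\frac R{8K},\quad a=\frac\ell\pi\sqrt{\frac\mu{dL}},\quad g=\frac{La}4=\frac{\lambda\sqrt\kappa}{32\pi K\sqrt d}.$$
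Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(z)=\frac L4\max(-a,\min(z,a))$, so that $|\psi'|\le g$.

Call $\{(k-1)\ell<x<k\ell\}$ the $k$-th strip, for $1\le k\le K$. Given $\theta\in\{\pm1\}^{d\times K}$, let $\varphi_j(x)=a\theta_{jk}\sin^2(\pi x/\ell)$ on strip $k$, and $\varphi_j=0$ outside the strips. Define
$$f_\theta(W)=\frac\mu2\big((x-R)^2+\|y\|^2\big)+\sum_{j=1}^d\psi\big(y_j-\varphi_j(x)\big).$$

The gradient of $f_\theta$ is Lipschitz. Almost everywhere, its Hessian is
$$\mu I+\sum_j\psi''\cdot(e_j-\varphi_j'e_x)(e_j-\varphi_j'e_x)^\top-\Big(\sum_j\psi'\cdot\varphi_j''\Big)e_xe_x^\top,$$
where $\psi'$ and $\psi''$ are evaluated at $y_j-\varphi_j(x)$. Our parameters give
$$\sum_j(\varphi_j')^2\le1/\kappa,\qquad\sum_j|\psi'\varphi_j''|\le2\pi^2dga/\ell^2=\mu/2 .$$
The eigenvalues of the Hessian thus lie between $\mu/2$ and $3\mu/2+\frac L4(1+1/\kappa)\le L$. The minimum value is zero, attained at $(x,y)=(R,0)$. Also $f_\theta(0)=\varepsilon$ and $\nabla f_\theta(0)=-\lambda e_1e_1^\top$. So Assumption 1 holds.

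**The path crosses every strip.** Let $\mathbb P_\theta$ be the joint law of the transcript and the path. Let $\mathcal E$ be the event that the endpoint has $x\ge R/8$. The loss decrease is always at most $\varepsilon$, and outside $\mathcal E$ it is at most $\varepsilon/4$. Halving the gap forces $\mathbb P_\theta(\mathcal E)\ge1/3$.

**Most bends are not learned.** Suppose $N\le K\sigma^2/(72g^2)$. Let $\theta'$ be $\theta$ with entry $(j,k)$ flipped. The two gradients agree outside strip $k$. Inside it, only the $x$ and $y_j$ components differ, each by at most $2g$.

Let $N_k$ count the queries in strip $k$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le4g^2\,\mathbb E_\theta N_k/\sigma^2 .$$
Since $\sum_kN_k\le N$, Pinsker's and Jensen's inequalities give
$$\operatorname*{avg}_{\theta,j,k}\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sqrt{\frac{2g^2N}{K\sigma^2}}\le\frac16.\tag{9}$$

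**An unknown bend is costly.** For a path, define
$$J^\theta_{jk}=\int_0^1\mathbf 1\{W(s)\in\text{strip }k\}\,|\partial_{y_j}f_\theta|\,|\dot x|\,ds .$$
Since $\|\nabla f\|_*\ge d^{-1/2}\sum_j|\partial_{y_j}f|$ and $\|\dot W\|_2\ge|\dot x|$, we have $\mathcal I\ge d^{-1/2}\sum_{j,k}J^\theta_{jk}$.

For $z\in[0,a]$ and any real $u$,
$$|\mu u+\psi'(u-z)|+|\mu u+\psi'(u+z)|\ge\psi'(z).$$
Indeed, the second term suffices when $u\ge0$, and the first when $u\le0$. Take $u=y_j$ and $z=a\sin^2(\pi x/\ell)$. Every path in $\mathcal E$ crosses strip $k$, and so satisfies $J^\theta_{jk}+J^{\theta'}_{jk}\ge g\ell/2$. Integrating against the minimum of the two laws gives
$$\mathbb E_\theta J^\theta_{jk}+\mathbb E_{\theta'}J^{\theta'}_{jk}\ge\frac{g\ell}2\Big(\frac13-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\Big).$$

Averaging and using (9),
$$\operatorname*{avg}_\theta\mathbb E_\theta\mathcal I\ge\frac{\sqrt d\,Kg\ell}{24}=\frac{\varepsilon\sqrt\kappa}{3072\pi K}>\frac\varepsilon\alpha .$$
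This contradicts $\mathbb E_\theta\mathcal I\le\Delta/\alpha\le\varepsilon/\alpha$. Therefore
$$N>\frac{K\sigma^2}{72g^2}\ge\frac{70K^3N_0}\kappa\ge c\,\alpha^3\sqrt\kappa\,N_0 .\qquad∎$$

### C.2 Proof of Theorem 3

Rescale so that $\lambda=R=1$. Then $L=\kappa$, $\varepsilon=1/2$, and the total noise variance is $N_0$. Unmarked norms are Frobenius norms.

We use one external result, [12, Corollary 1]. Let $F$ be convex and $H$-smooth, with a minimizer within distance $D$ of the starting point. Given unbiased gradients of variance at most $N_0$, one can find $X$ with $\mathbb E\|\nabla F(X)\|\le e$ using
$$\widetilde O\big(1+\sqrt{HD/e}+N_0/e^2\big)\tag{10}$$
queries, where the hidden factors are polylogarithmic in $HD/e$ and $N_0/e^2$.

Run this method $O(\log(1/\zeta))$ times with target $e/4$, and select an output using averaged gradients. By Markov's inequality and Gaussian concentration, $\|\nabla F(X)\|\le e$ with probability at least $1-\zeta$. We first assume that all such calls and all gradient estimates succeed.

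**Step 1: Waypoints.** Fix $K\ge300$. For points $X_0=0,X_1,\dots,X_K$ with gradients $P_k$, put
$$S_-=\sum_{k<K}\langle P_{k+1},X_k-X_{k+1}\rangle,\qquad
S_+=\sum_{k<K}\|X_{k+1}-X_k\|_2\max(\|P_k\|_*,\|P_{k+1}\|_*).$$
Convexity gives $S_-\le f(0)-f(X_K)\le S_+$. We will find points satisfying
$$\|P_k\|_*\le2,\qquad\|X_{k+1}-X_k\|_2\le4/K,\qquad S_-\ge0.3,\qquad S_+-S_-\le4/K.\tag{11}$$

*Existence, with slack.* Put $r=3/K$, and let $X_{k+1}$ minimize $f$ on the operator-norm ball of radius $r$ around $X_k$. Optimality and convexity give
$$r\|P_{k+1}\|_*=\langle P_{k+1},X_k-X_{k+1}\rangle\le f(X_k)-f(X_{k+1})\le r\|P_k\|_* .$$
The gradient norms are therefore nonincreasing and at most $1$, and $S_+-S_-\le r$ by telescoping. The gaps $d_k=f(X_k)-f(W^*)$ satisfy $d_{k+1}\le(1+(k+1)r)\|P_{k+1}\|_*$. Hence
$$d_{k+1}\le\frac{1+(k+1)r}{1+(k+2)r}\,d_k,\qquad d_K\le\frac{1+r}{2(4+r)}<0.13 .$$
Thus $S_+\ge0.37$ and $S_-\ge0.36$. Every inequality in (11) holds with a margin depending only on $K$.

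*Finding the points.* For points $X,X'$ with gradients $P,P'$, monotonicity gives
$$\|X-X'\|^2+\|P-P'\|^2\le\|(X+P)-(X'+P')\|^2.\tag{12}$$
Take an $e$-net, in Frobenius norm, of $\{Z:\|Z\|_2\le4\}$. For each net point $Z$, apply (10) to $f(X)+\frac12\|X-Z\|^2$. By (12), its minimizer has norm at most $5\sqrt n$. The output $\hat X$ satisfies $\|\hat X+\nabla f(\hat X)-Z\|\le e$, so its gradient is known to within $e$. Also estimate $\nabla f(0)$ to within $e$.

The sequence constructed above has $\|X_k+P_k\|_2\le4$. By (12), each pair $(X_k,P_k)$ is within $2e$ of an output and its gradient. For small enough $e=e(K,n)$, exhaustive search therefore finds a sequence whose estimated gradients satisfy (11) with half the margins. Its true gradients then satisfy (11). For fixed $K,m,n$, this costs $\widetilde O(N_0)$ queries.

**Step 2: Midpoint refinement.** Fix $\gamma\ge1/K$. At level $j$ the polygon has $n_j=2^jK$ segments. Let $J\ge0$ be the first level with $n_J\ge\sqrt\kappa/\gamma$. For $j<J$, set
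$$\gamma_j=\frac\gamma{(j+1)^2},\qquad h_j=\frac1{(n_j\gamma_j)^2},\qquad e_j=\frac{\gamma_j}{j+1}.$$

Consider one segment. Let $a$ and $p$ be the increments of the point and the true gradient, and let $\bar X,\bar P$ be their averages over the two endpoints. Estimate $\bar P$ by $\hat P$ to within $e_j/2$. Apply (10), with tolerance $e_j/2$ and starting point $\bar X$, to
$$f(X)-\langle\hat P,X\rangle+\frac{\|X-\bar X\|^2}{2h_j}.\tag{13}$$
Insert the output $\bar X+w$ as a new vertex, and write its gradient as $\bar P+u$. Then $\|u+w/h_j\|\le e_j$.

The two new segments have increments $(a/2+w,\ p/2+u)$ and $(a/2-w,\ p/2-u)$. Their inner products sum to
$$\tfrac12\langle a,p\rangle+2\langle w,u\rangle\le\tfrac12\langle a,p\rangle+h_je_j^2-\|w\|^2/h_j-h_j\|u\|^2 .$$
Define $E_j=n_j\sum\langle a,p\rangle$, summing over the segments at level $j$. Monotonicity gives $E_j\ge0$, and $E_0\le K(S_+-S_-)\le4$. Summing the last display and inducting on $j$,
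$$E_{j+1}+2n_j\sum\big(\|w\|^2/h_j+h_j\|u\|^2\big)\le E_j+\frac2{(j+1)^2}\le8.\tag{14}$$

**Step 3: Alignment.** Let $X^j(s)$ and $P^j(s)$ interpolate the level-$j$ vertices and their gradients linearly on the uniform grid of $[0,1]$. By (14),
$$\|P^{j+1}-P^j\|_{L^2}^2\le\frac1{n_j}\sum\|u\|^2\le4\gamma_j^2,\qquad
\|\dot X^{j+1}-\dot X^j\|_{L^2}^2=4n_j\sum\|w\|^2\le16h_j .$$

On a final segment starting at $X$, cocoercivity and monotonicity give
$$\|\nabla f(X+ta)-\nabla f(X)\|^2\le\kappa\langle a,p\rangle\qquad(0\le t\le1).$$
In particular $\|p\|^2\le\kappa\langle a,p\rangle$. It follows that
$$\|\nabla f(X^J)-P^J\|_{L^2}^2\le4\kappa E_J/n_J^2\le32\gamma^2 .$$
Summing over the levels,
$$\|\nabla f(X^J)-P^0\|_{L^2}\le C\gamma,\qquad\|\dot X^J-\dot X^0\|_{L^2}\le\frac C{K\gamma}.\tag{15}$$

Output the path $X^J$. We have $\int\|P^0\|_*\|\dot X^0\|_2\,ds\le S_+$. So (11), (15) and Cauchy–Schwarz give
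$$\mathcal I\le S_-+C_1\Big(\gamma+\frac1{K\gamma}+\frac1K\Big),$$
where $C_1\ge1$ depends only on $n$. Choose
$$\gamma_0=\frac\delta{30C_1},\qquad K=\lceil\gamma_0^{-2}\rceil,\qquad\gamma=\gamma_0/\alpha .$$
The loss decrease is then at least $0.3$, and $\mathcal I$ exceeds it by at most $\delta/(10\alpha)$.

**Step 4: Failures and query count.** From here on, constants may depend on $m,n,\delta$. On success, (11) and (15) bound the length of the path by a known constant. If the computed path is longer, or the search in Step 1 finds nothing, output the constant path instead. Then $\mathcal I$ and the absolute change in loss are always at most $C\kappa$.

Make the total failure probability at most $c\delta/\kappa$, at logarithmic cost. This gives $\Delta\ge1/4=\varepsilon/2$ and
$$\mathbb E\mathcal I\le\Delta+\frac\delta{4\alpha}\le\Delta\Big(1+\frac\delta\alpha\Big)\le\frac\Delta\alpha .$$

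Step 2 inserts at most $2\sqrt\kappa/\gamma$ points. Each objective (13) is $2\kappa$-smooth, because $1/h_j\le\kappa$ for $j<J$. Its exact minimizer also satisfies $\|u+w/h_j\|\le e_j$. Applying (14) to the exact minimizers shows that each lies within $2\sqrt{h_j}\le5$ of its starting point.

Since $J=O(\log\kappa)$, the total number of queries is
$$\widetilde O\Big(N_0+\frac{\sqrt\kappa}\gamma\Big(1+\sqrt{\kappa/\gamma}+\frac{N_0}{\gamma^2}\Big)\Big)=\widetilde O\big((1+\alpha^3\sqrt\kappa)N_0\big),$$
where we used $\gamma\ge\gamma_0$ and $\kappa\le N_0$. ∎

## D Proof in Section 5

Let $X,Y$ be standard Gaussian $n\times n$ matrices whose pairs of corresponding entries are independent and jointly Gaussian with correlation $\rho$. Put
$$\Psi_n(\rho)=\mathbb E\langle\mathcal O(X),\mathcal O(Y)\rangle/n .$$
The Pre-polar buffer and $\bar G$ have entrywise correlation
$$\frac{\sum_{s<K}\beta^s}{\big(K\sum_{s<K}\beta^{2s}\big)^{1/2}}=\rho_K .$$
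Each $G_t$ has correlation $K^{-1/2}$ with $\bar G$. The Post-polar update is $(1-\beta)\sum_{s<K}\beta^s\mathcal O(G_{K-s})$. By scale invariance and linearity, it suffices to show that $\Psi_n\to\Psi$.

Let $\hat X=n^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and define $\hat Y$ in the same way. Then
$$\Psi_n(\rho)=\frac1{2n}\,\mathbb E\operatorname{tr}\big(\operatorname{sign}(\hat X)\operatorname{sign}(\hat Y)\big).$$
By Wick's formula, the expected normalized trace of a word in $\hat X,\hat Y$ converges to a sum over its noncrossing pairings, with a factor $\rho$ for each mixed pair. These are the moments of two semicircular operators $s(e),s(e')$ on the full Fock space, for unit vectors with $\langle e,e'\rangle=\rho$ [14, Lectures 7–8].

Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These polynomials form an orthonormal basis for the semicircle law. On the vacuum vector $\Omega$, the recursion gives $U_k(s(e))\Omega=e^{\otimes k}$. Hence
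$$\frac1{2n}\,\mathbb E\operatorname{tr}\big(U_k(\hat X)U_l(\hat Y)\big)\longrightarrow\delta_{kl}\,\rho^k .$$

The coefficient of $U_k$ in the sign function is
$$\frac2\pi\int_0^\pi\operatorname{sign}(\cos t)\sin((k+1)t)\sin t\,dt .$$
It vanishes for even $k$, and equals $(-1)^{(k-1)/2}\,\frac4\pi\,\frac{k+1}{k(k+2)}$ for odd $k$.

Let $q$ be a partial sum of this expansion. The mean spectral law of $\hat X$ converges, with all moments, to the semicircle law, which has no atom at zero. Therefore $\frac1{2n}\mathbb E\operatorname{tr}[(\operatorname{sign}-q)^2(\hat X)]$ converges to the squared $L^2$ error of $q$, and likewise for $\hat Y$. That error can be made arbitrarily small. Cauchy–Schwarz now gives $\Psi_n(\rho)\to\Psi(\rho)$. ∎
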